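# Ties in Distance-Based Judgment Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

With an odd number of agents, the majority rule never ties but may be inconsistent, while the distance-based procedure is always consistent but may tie. We study the agendas that are *tie-free* for this procedure, meaning that it has a unique winner for every odd number of agents. (1) We characterise these agendas and show that they decompose into logarithmically many layers of convex cuts. The decisive quantity is the power of 2 dividing each Hamming distance. (2) We bound the cost of removing ties by adding formulas. In particular, we determine exactly which positive integer weights on pairs of candidates make the Kemeny rule tie-free. (3) We show that recognising tie-free agendas is $\Pi_2^p$-complete. On tie-free agendas without parity dependencies, which include all tie-free Horn agendas, the winner can be found in quasi-polynomial time given a consistency test.

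## 1. Introduction

Judgment aggregation (JA) is concerned with turning the opinions of several agents on logically related propositions into one collective opinion (List & Pettit, 2002). Separate majority votes may fail to do this. In the following variant of an example by Kornhauser and Sager (1993), seven judges rule on two premises and on their conjunction:

| | $p$ | $q$ | $p\wedge q$ |
|---|---|---|---|
| 3 judges | Yes | Yes | Yes |
| 2 judges | Yes | No | No |
| 2 judges | No | Yes | No |
| Majority | Yes, by 3 | Yes, by 3 | No, by 1 |

The *distance-based procedure* (DBP) restores consistency by overruling majorities whose margins have the smallest possible sum. Its weakness is that it can tie. With one judge of each kind, all three margins are 1 and there are three winners.

An obvious remedy is to list some propositions on the agenda several times. Listing our three propositions once, twice and three times settles the case of three judges. It fails for the seven judges above, where the three repairs cost 3, 6 and 3. Listing them once, twice and *four* times works for every odd number of judges: all margins are odd, so the three costs contain different powers of 2.

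Endriss, Grandi, and Porello (2012) call an agenda *safe* for the majority rule if that rule is consistent on all profiles. This holds exactly for agendas with the *median property* (Nehring & Puppe, 2007). They also observe that the DBP has a single winner whenever the majority outcome is consistent. We ask the dual of their safety question: *on which agendas does the DBP never tie for an odd number of agents?* The example shows that the median property is not the answer. We prove that the arithmetic seen in the example underlies every exception to it.

- **Tie-free agendas.** We characterise tie-freeness for arbitrary agendas. A tie-free agenda with $m$ positive formulas can be taken apart by at most $1+\log_2m$ rounds of convex cuts, one for each power of 2. If the distances between all adjacent judgment sets contain the same power of 2, then tie-freeness is equivalent to the median property.

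- **Removing ties.** Any agenda can be made tie-free by repeating formulas, but this may be expensive. The Kemeny rule with positive integer weights on pairs of candidates is tie-free if and only if the exponents of 2 in the weights form an *edge ranking* of the complete graph. For $k$ candidates, some weight must then be at least $2^{(k^2-4)/3}$. This bound is attained when $k$ is a power of 2.

- **Complexity.** Winner determination for the DBP is $\Theta_2^p$-complete (Endriss et al., 2012), and it remains NP-hard when consistency is easy to test. For tie-free agendas without parity dependencies, we reduce it to consistency testing in quasi-polynomial time. We also show that deciding tie-freeness is $\Pi_2^p$-complete.

Section 2 introduces the framework and proves three lemmas that hold for all agendas. Sections 3, 4 and 5 treat the three topics above. Section 6 discusses related work and Section 7 concludes. We assume familiarity with basic complexity theory and with convex polytopes.

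## 2. The Formal Framework

We use the framework of Endriss et al. (2012), written in vector notation.

### 2.1 Notation and Terminology

An *agenda* $\Phi$ consists of a set $\Phi^+$ of $m$ non-negated propositional formulas together with their negations. By a *judgment set* we always mean a complete and consistent subset of $\Phi$. We identify judgment sets with vectors in $\{0,1\}^m$ and write $X$ for the set of all of them. Every nonempty $X\subseteq\{0,1\}^m$ arises in this way, by taking disjunctions of mutually exclusive and exhaustive formulas, one for each element of $X$. So we may describe an agenda by describing $X$.

The agenda has the *median property* (MP) if each of its minimal inconsistent subsets has at most two elements. For odd $n\geqslant3$, the majority rule is consistent on all profiles of $n$ agents if and only if the MP holds (Nehring & Puppe, 2007; Endriss et al., 2012, Theorem 11).

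Let $H(a,b)=\langle b-a,b-a\rangle$ be the Hamming distance. The *interval* $[a,b]$ consists of those $z\in X$ that agree with $a$ and $b$ wherever these two agree. Equivalently, $H(a,z)+H(z,b)=H(a,b)$. A set $Z\subseteq X$ is *convex* if $[a,b]\subseteq Z$ for all $a,b\in Z$.

Distinct judgment sets $a,b$ are *adjacent* if $[a,b]=\{a,b\}$. A *geodesic* is a sequence of judgment sets in which consecutive members are adjacent and no formula changes its value twice. By induction on their distance, any two judgment sets are joined by a geodesic, which stays in their interval.

For a positive integer $k$, let $\nu(k)$ be the exponent of the largest power of 2 dividing $k$.

**Definition 1.** *Let $Z\subseteq X$. An **issue** of $Z$ is a maximal set of formulas in $\Phi^+$ that are not constant on $Z$ and are pairwise equal or complementary on $Z$. The **weight** $w(I)$ of an issue $I$ is its cardinality, and its **level** is $\nu(w(I))$. The **level** of a pair of distinct judgment sets $a,b$ is $\nu(H(a,b))$.*

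The weight of an issue of $X$ can be raised at will by adding copies $\varphi\wedge\top$, $\varphi\wedge\top\wedge\top$, and so on.

For $a\neq b$ and $x\in X$, let

$$t_{ab}(x)=\frac{\langle x-a,\,b-a\rangle}{H(a,b)}.$$

Among the formulas on which $a$ and $b$ disagree, this is the fraction on which $x$ sides with $b$. Writing $\mathbf 1$ for the all-ones vector, we have

$$H(x,a)-H(x,b)\;=\;\langle 2x-\mathbf 1,\,b-a\rangle\;=\;H(a,b)\,\bigl(2t_{ab}(x)-1\bigr).\tag{1}$$

### 2.2 The Distance-Based Procedure

A *weighted profile* $\pi$ assigns a nonnegative rational number to each judgment set. If all values are integers, then $\pi$ is a *profile* of $n=\sum_x\pi(x)$ agents. We write $\pi+\lambda a$ for the result of increasing $\pi(a)$ by $\lambda$.

**Definition 2.** *The **score** of $y\in X$ is $K_\pi(y)=\sum_x\pi(x)H(x,y)$. The **distance-based procedure** returns the set $\mathrm{DBP}(\pi)$ of judgment sets with minimal score, called the **winners**.*

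Scaling $\pi$ does not affect the winners. By (1), the winners maximise $\langle s(\pi),y\rangle$, where $s(\pi)=\sum_x\pi(x)(2x-\mathbf 1)$ is the vector of majority margins. Also by (1), for a profile of $n$ agents,

$$K_\pi(a)=K_\pi(b)\quad\Longleftrightarrow\quad\sum_x\pi(x)\,t_{ab}(x)=\frac n2.\tag{2}$$

### 2.3 Rivals

**Definition 3.** *Distinct judgment sets $a,b$ are **rivals** if $\mathrm{DBP}(\pi)=\{a,b\}$ for some weighted profile $\pi$. For $Z\subseteq X$, the graph $G(Z)$ has vertex set $Z$, and its edges are the pairs of rivals in $Z$.*

Rivalry amounts to the feasibility of a linear program and does not involve the parity of $n$. Adjacent judgment sets $a,b$ are rivals, as the profile $a+b$ shows. Hence $G(Z)$ is connected for every nonempty convex $Z$.

**Lemma 1.** *Let $\pi$ be a weighted profile and let $a,b\in X$.*

*(i) For large $N$, the winners of $\pi+Na+Nb$ are the minimisers of $K_\pi$ on $[a,b]$.*

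*(ii) The graph $G(\mathrm{DBP}(\pi))$ is connected.*

*(iii) If $K_\pi(b)<K_\pi(a)$, then $a$ has a rival $z\in[a,b]$ with $K_\pi(z)<K_\pi(a)$.*

*Proof.* (i) The sum $H(a,y)+H(b,y)$ is constant on $[a,b]$ and strictly larger elsewhere.

(ii) Take two winners. If their interval contains no other winner, they are rivals by (i). Otherwise, use induction on their distance.

(iii) Let $\lambda>0$ be the maximum of $(K_\pi(a)-K_\pi(z))/H(a,z)$ over $z\in[a,b]\setminus\{a\}$, and let $z$ be a maximiser closest to $a$. The minimisers of $K_{\pi+\lambda a}$ on $[a,z]$ are exactly $a$ and $z$. Now apply (i). □

The next lemma breaks any rivalry into two smaller ones. It will be essential that two pieces suffice.

**Lemma 2.** *If $a$ and $b$ are rivals but not adjacent, then some $z\in[a,b]\setminus\{a,b\}$ is a rival of both.*

*Proof.* Let $O=[a,b]\setminus\{a,b\}$. For $z\in O$, put $\tau=t_{ab}(z)$ and $u_z=(1-\tau)a+\tau b-z$. Define a linear function on $\mathbb R^X$ by

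$$g_z(\pi)=\langle s(\pi),u_z\rangle=K_\pi(z)-(1-\tau)K_\pi(a)-\tau K_\pi(b).$$

Its value does not depend on $\pi(a)$ or $\pi(b)$, and it is negative at the profile consisting of $z$ alone. All of these functions are positive at a profile whose winners are exactly $a$ and $b$.

No two of them are proportional. To see this, suppose $g_z=c\,g_{z'}$, where necessarily $c>0$. Then $u_z-c\,u_{z'}$ is orthogonal to $2x-\mathbf 1$ for every $x\in X$, and hence to all differences of judgment sets. It lies in the span of these differences, so it is zero. But the signs of the entries of $u_z$ tell us where $z$ sides with $b$. Thus $z=z'$.

Now consider the polyhedral cone on which all $g_z$ are nonnegative. The open positive orthant meets both its interior and its complement. It therefore contains a rational point $\pi$ in the relative interior of a facet. At this point exactly one $g_z$ vanishes and the others are positive. Increase $\pi(a)$ or $\pi(b)$ until $K_\pi(a)=K_\pi(b)$. The minimisers of $K_\pi$ on $[a,b]$ are then exactly $a$, $z$ and $b$. Apply Lemma 1(i) to $[a,z]$ and to $[z,b]$. □

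A *parallelogram* of $G(Z)$ is a 4-cycle whose edges form the boundary of a parallelogram in $\mathbb R^m$. The last lemma of this section says that triangles and parallelograms control all cycles.

**Lemma 3.** *Let $Z$ be convex. Suppose some edges of $G(Z)$ are coloured so that every triangle and every parallelogram of $G(Z)$ has an even number of edges of each colour.*

*(i) For each colour used, $Z$ has a partition into two parts such that an edge joins the two parts if and only if it has that colour.*

*(ii) Any two colours used occur together on some geodesic in $Z$.*

*Proof.* (i) It suffices to show that every cycle of $G(Z)$ is a sum, modulo 2, of triangles and parallelograms of $G(Z)$.

Let $V$ be the span of the vectors $2x-\mathbf 1$ for $x\in X$. Let $\mathcal C$ be the set of all $s(\pi)$ with $\pi$ real and strictly positive. It is convex and open in $V$. For a face $P$ of the polytope $\operatorname{conv}(Z)$, let $\mathcal C_P$ consist of those $s\in\mathcal C$ for which $P$ is the set of maximisers of $\langle s,\cdot\rangle$ on the polytope. These convex sets partition $\mathcal C$. As $V$ contains all differences of judgment sets, a nonempty $\mathcal C_P$ has codimension $\dim P$ in $V$.

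For each vertex $P$, the set $\mathcal C_P$ is nonempty. The edges $P$ with $\mathcal C_P\neq\emptyset$ are exactly the edges of $G(Z)$. In one direction, choose a rational $\pi$ with $s(\pi)\in\mathcal C_P$ and use Lemma 1(i) and the convexity of $Z$. In the other, take a profile with winners $a,b$, add a small weight to every judgment set, and restore the tie by adding a little of $a$ or $b$.

A cycle of $G(Z)$ is thus traced by a closed polygonal curve in $\mathcal C$ that visits the sets $\mathcal C_P$ of its vertices and edges in turn. Since $\mathcal C$ is convex, the curve extends to a piecewise linear map from a disc into $\mathcal C$. In general position, this map avoids every $\mathcal C_P$ with $\dim P\geqslant3$ and is transversal to the others. The preimages of the sets belonging to edges are curves. They can end only on the boundary of the disc or at one of the finitely many points belonging to 2-faces. Counting these ends shows that the cycle is a sum, modulo 2, of boundaries of 2-faces $P$ with $\mathcal C_P\neq\emptyset$.

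Because $\mathcal C$ is open, all edges of such a face belong to $G(Z)$. The plane of the face projects injectively onto some pair of coordinates. Its vertices therefore correspond to three or four corners of a square, and it is a triangle or a parallelogram.

(ii) The two partitions are different and have nonempty parts. So at least three of the four intersections of their parts are nonempty, and some two elements of $Z$ are separated by both. Take a geodesic between these. □

## 3. Tie-Free Agendas

In this section we characterise the agendas on which the DBP never ties and describe their structure.

### 3.1 Problem Definition

If $|X|\geqslant2$, an even number of agents can always cause a tie by splitting equally between two judgment sets. We therefore follow Endriss et al. (2012) in taking $n$ to be odd.

**Definition 4.** *An agenda is **tie-free** if every profile with an odd number of agents has exactly one winner under the DBP.*

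Agendas with the MP are tie-free, because the majority outcome is then the only winner. We call a rational number *2-integral* if its denominator in lowest terms is odd. Sums and differences of 2-integral numbers are 2-integral.

### 3.2 A Safety Theorem for Ties

**Lemma 4.** *An agenda is tie-free if and only if $t_{ab}(x)$ is 2-integral for all rivals $a,b$ and all $x\in X$.*

*Proof.* ($\Leftarrow$) If a profile has several winners, then two of them are rivals by Lemma 1(ii). By (2), $n/2$ is 2-integral, so $n$ is even.

($\Rightarrow$) Let $\pi$ be a profile with winners $a,b$. Suppose $t_{ab}(x)=p/q$ with $p$ odd and $q$ even. The profile $\rho=\frac q2x+pa+\frac q2b$ has $p+q$ agents, which is odd, and $K_\rho(a)=K_\rho(b)$ by (2). For large $N$, the profile $\rho+2N\pi$ has an odd number of agents and the winners $a,b$. □

**Theorem 5.** *An agenda is tie-free if and only if it satisfies both of the following conditions:*

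*(T1) For all adjacent $a,b$ and all $x\in X$, the number $t_{ab}(x)$ is 2-integral.*

*(T2) Any two rivals are joined by a geodesic in which exactly one step has minimal level.*

*Proof.* Note first that if exactly one step of a geodesic has minimal level, then the pair of its endpoints has that same level.

($\Rightarrow$) Condition (T1) follows from Lemma 4. We prove (T2) by induction on the distance between the rivals $a,b$. There is nothing to prove if they are adjacent. Otherwise take $z$ as in Lemma 2, and put $p=H(a,z)$ and $q=H(z,b)$. By Lemma 4, $t_{ab}(z)=p/(p+q)$ is 2-integral, which forces $\nu(p)\neq\nu(q)$. By induction, there are geodesics from $a$ to $z$ and from $z$ to $b$ with unique minimal steps. These steps have levels $\nu(p)$ and $\nu(q)$, so the concatenation has a unique minimal step too.

($\Leftarrow$) Let $a=z_0,\dots,z_r=b$ be a geodesic between rivals as in (T2). Its steps change disjoint sets of formulas, so

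$$t_{ab}(x)=\sum_{j=1}^r\frac{H(z_{j-1},z_j)}{H(a,b)}\;t_{z_{j-1}z_j}(x).$$

No step has a smaller level than the pair $a,b$. Hence every factor on the right is 2-integral, and Lemma 4 applies. □

Two examples show how tie-freeness differs from safety for the majority rule. First, three agents always suffice to expose an agenda that is unsafe for that rule, but no fixed number suffices to expose ties.

**Example 1.** Let $X=\{a,b,c\}$. Take three issues, accepted only by $a$, only by $b$ and only by $c$, with weights $2N-1$, $2N+1$ and $2$. Then $t_{ab}(c)=(2N-1)/(4N)$, so (T1) fails. The distances from $c$ are odd, so by (2) only $a$ and $b$ can tie when $n$ is odd. Again by (2), such a tie requires $\pi(c)$ to be a positive multiple of $2N$.

Second, the intervals and levels alone do not determine the answer. This is why (T2) refers to rivals.

**Example 2.** Let $X=\{a,z,b,x\}$. Take five issues, accepted exactly by $\{a\}$, $\{b\}$, $\{a,x\}$, $\{b,x\}$ and $\{x\}$, with weights $w,w,4,4,2$, where $w$ is odd. All distances are odd except for $H(z,x)=10$ and $H(a,b)=2w+8$. Since $t_{zx}(a)=t_{zx}(b)=2/5$ and $t_{ab}(z)=1/2$, the agenda is tie-free exactly when $a$ and $b$ are not rivals. We have $[a,b]=\{a,z,b\}$, so they are rivals exactly when the function $g_z$ from Lemma 2 is positive at some profile. The only coefficient of $g_z$ that can be positive is that of $x$, which is $4-w$. So the agenda is tie-free for $w=5$ but not for $w=3$, although all intervals and all levels are the same.

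### 3.3 The Structure of Tie-Free Agendas

For a convex set $Z$ with at least two elements, let $\ell(Z)$ be the smallest level of an adjacent pair in $Z$. By summing along geodesics, all distances in $Z$ are divisible by $2^{\ell(Z)}$.

**Theorem 6.** *Let $\Phi$ be tie-free and let $Z\subseteq X$ be convex with $|Z|\geqslant2$. There is a family of at most $m$ partitions of $Z$ into two convex sets, called **walls**, with the following property: rivals in $Z$ of level $\ell(Z)$ are separated by exactly one wall, and all other rivals in $Z$ by none.*

*Proof.* Write $\ell=\ell(Z)$. For an edge $\{a,b\}$ of $G(Z)$, put $\alpha=b-a$. If the edge has level $k$, then Lemma 4 shows that $2^k$ divides

$$\langle\alpha,x-y\rangle=H(a,b)\bigl(t_{ab}(x)-t_{ab}(y)\bigr)\tag{3}$$

for all $x,y\in Z$. As $k\geqslant\ell$, we can define a function on $Z\times Z$ by

$$\chi_\alpha(x,y)=2^{-\ell}\langle\alpha,x-y\rangle\bmod2.$$

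It is additive in $\alpha$ and does not depend on the sign of $\alpha$. If $k>\ell$ it vanishes, and if $k=\ell$ then $\chi_\alpha(b,a)=1$. Give each edge of level $\ell$ the colour $\chi_\alpha$, and leave the other edges uncoloured.

We check the hypothesis of Lemma 3. Opposite sides of a parallelogram have the same function. For a triangle with sides $\alpha+\beta+\gamma=0$, we have

$$\langle\gamma,\gamma\rangle=\langle\alpha,\alpha\rangle+\langle\beta,\beta\rangle+2\langle\alpha,\beta\rangle.$$

If $\alpha$ and $\beta$ have level $\ell$, the right-hand side is divisible by $2^{\ell+1}$. So every triangle has a side of level greater than $\ell$. By additivity, its other two sides have the same function. We may therefore take the partitions of Lemma 3(i) as our walls.

Two different steps $\alpha,\beta$ of a geodesic have $\langle\alpha,\beta\rangle=0$, whereas $2^{-\ell}\langle\alpha,\beta\rangle$ is odd for edges of the same colour. Hence a geodesic crosses each wall at most once. Every element of an interval lies on a geodesic between its endpoints, so both sides of each wall are convex.

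It remains to count the walls. By symmetry of the inner product, the parity of $2^{-\ell}\langle\alpha,\beta\rangle$ depends only on the colours of $\alpha$ and $\beta$. By Lemma 3(ii), it is even for different colours. Choose one edge of each colour. Their Gram matrix, divided by $2^\ell$, is the identity modulo 2. So they are linearly independent in $\mathbb R^m$. □

The walls divide $Z$ into *cells*. Each cell is convex and contains no adjacent pair of level $\ell(Z)$. We can apply the theorem again to every cell with more than one element, at a strictly higher level. No level exceeds $\log_2m$. Starting from $X$, we thus reach single judgment sets after at most $1+\log_2m$ rounds.

The case of a single round gives back the classical condition.

**Theorem 7.** *If all adjacent pairs of judgment sets have the same level, then the agenda is tie-free if and only if it has the MP.*

*Proof.* Suppose the agenda is tie-free. By (T2), all rivals are adjacent, so all edges of $G(X)$ have the same level. By the proof of Theorem 6, there are no triangles. We may therefore apply Lemma 3 with each edge $\{a,b\}$ coloured by the pair of vectors $\pm(b-a)$.

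By part (ii) of that lemma, different colours have disjoint supports. So all formulas in the support of a colour change along exactly the same edges of the connected graph $G(X)$. They thus belong to one issue of $X$. In other words, any two rivals differ on a single issue.

Let $\pi$ be a profile with $n$ odd, let $I$ be an issue of $X$, and let $b\in X$ agree with the majority on $I$. For every rational $\lambda\geqslant0$, the margin on $I$ under $\pi+\lambda b$ is nonzero. Hence two rivals that differ on $I$ cannot both win. By Lemma 1(ii), all winners of $\pi+\lambda b$ agree on $I$.

As $\lambda$ grows, the set of winners changes at finitely many rational values. At each of them it includes the winners from just before and just after. The decision on $I$ therefore never changes. For large $\lambda$ the winner is $b$, so the winner of $\pi$ agrees with the majority on $I$. This holds for every issue. Hence the majority outcome is always consistent, and the MP follows. The converse was noted in Section 3.1. □

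## 4. Removing Ties by Adding Formulas

We now ask how much an agenda has to grow before it becomes tie-free. In this section, issues are always issues of $X$.

### 4.1 A Sufficient Condition

Call a graph on the set of issues a *constraint graph* if every inconsistent way of deciding all issues is already inconsistent on some clique. The complete graph is always a constraint graph.

**Proposition 8.** *If every nonempty connected set of vertices of some constraint graph contains exactly one issue of minimal level, then the agenda is tie-free.*

*Proof.* Let $a,b$ be rivals and let $D$ be the set of issues on which they differ. Suppose $D$ is not connected. Exchange the decisions of $a$ and $b$ on one component of $D$, obtaining $a',b'\notin\{a,b\}$. On every clique, each of $a',b'$ agrees with $a$ or with $b$, so both are consistent. As $a'+b'=a+b$ as vectors, they win whenever $a$ and $b$ both do. This contradicts rivalry.

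Hence $D$ has exactly one issue of minimal level, and the pair $a,b$ has that level. The numerator of $t_{ab}(x)$ is a sum of weights of issues in $D$. So $t_{ab}(x)$ is 2-integral, and Lemma 4 applies. □

The smallest number of levels that meets this condition is the *tree-depth* of the graph (Nešetřil & Ossona de Mendez, 2006). For example, take a row of $k$ propositions of which no three consecutive ones may be accepted. Give the two middle propositions the two lowest levels, and treat the two remaining parts recursively. This yields a tie-free agenda with weights $O(k^2)$. It has exponentially many judgment sets and violates the MP for $k\geqslant3$.

### 4.2 The Weighted Kemeny Rule

Let the judgment sets be the linear orders on $k\geqslant2$ candidates. The issues are the pairs of candidates, which we view as the edges of a complete graph. Each edge $e$ has a positive integer weight $w(e)$. The DBP is now the Kemeny rule in which a disagreement on $e$ counts $w(e)$ times.

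The levels form an *edge ranking* if every path with at least one edge contains exactly one edge of minimal level. The same then holds for every connected subgraph with at least one edge, since any two of its edges lie on a path in it.

**Theorem 9.** *The weighted Kemeny rule is tie-free if and only if the levels $\nu(w(e))$ form an edge ranking. In that case some weight is at least $2^{(k^2-4)/3}$. This bound is attained when $k$ is a power of 2.*

*Proof.* An inconsistent set of pairwise decisions contains a cyclic triple. So linking two issues when they share a candidate gives a constraint graph. Sufficiency now follows from Proposition 8.

For necessity, note that adjacent linear orders differ on a single pair. By (T2), the pairs on which two rivals differ include exactly one of minimal level. It is thus enough to find, for each path $u_0,\dots,u_r$, two rivals that differ exactly on its edges.

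Let $a$ sort the candidates $u_j$ by $j+(-1)^j$, and let $b$ sort them by $j-(-1)^j$. Both put the remaining candidates last, in a common order. Then $a$ and $b$ differ exactly on the pairs $e_j=\{u_{j-1},u_j\}$. For a linear order $z$, let $y_j(z)$ be 1 if $z$ sides with $b$ on $e_j$, and 0 otherwise. Let $d(z)$ count the pairs outside the path on which $z$ disagrees with $a$.

For $0<j<r$, candidate $u_j$ precedes both of its neighbours on the path in one of $a,b$ and follows both in the other. Once the order of those neighbours is fixed, one of the two cases with $y_j\neq y_{j+1}$ is cyclic. So there is a sign $\varepsilon_j$ such that $\varepsilon_j(y_j(z)-y_{j+1}(z))\geqslant0$ whenever $d(z)=0$. The affine function

$$r\cdot d(z)+\sum_{j=1}^{r-1}\varepsilon_j\bigl(y_j(z)-y_{j+1}(z)\bigr)$$

is nonnegative on linear orders and vanishes exactly at $a$ and $b$.

For each ordered pair of candidates, there are two linear orders that both support this pair and cancel on all others (McGarvey, 1953). Hence weighted profiles realise arbitrary rational margins on the pairs. Up to an additive constant, our function is therefore a score function, and $a,b$ are rivals.

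Next we show by induction that an edge ranking on $k$ vertices uses at least $(k^2-1)/3$ levels. This is trivial for $k=1$. Delete edges in order of increasing level until the graph first becomes disconnected, with parts of sizes $p\geqslant k/2$ and $k-p$. Each deleted edge was the unique minimal edge of a connected graph, so no other edge has its level. The deleted edges include all $p(k-p)$ edges between the parts. Applying the induction hypothesis to the complete graph on the larger part, the number of levels is at least

$$p(k-p)+\frac{p^2-1}{3}\;=\;\frac{k^2-1}{3}+\frac{(k-p)(2p-k)}{3}\;\geqslant\;\frac{k^2-1}{3}.$$

The highest level is thus at least $(k^2-4)/3$.

If $k$ is a power of 2, split the candidates into halves. Give the $k^2/4$ edges between the halves distinct lowest levels, and treat both halves recursively with the same higher levels. This is an edge ranking with $(k^2-1)/3$ levels. Use the corresponding powers of 2 as weights. □

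For eight candidates, the largest weight must already be at least $2^{20}$.

### 4.3 Adding Arbitrary Formulas

One might hope to do better by adding new formulas instead of copies. Theorem 6 limits this approach as well.

**Proposition 10.** *For a tie-free agenda, the graph $G(X)$ has chromatic number at most $2m$. In particular, if a tie-free agenda over the variables $p_1,\dots,p_k$ contains all $p_i$ and all $p_i\leftrightarrow p_j$ with $i<j$, then $m\geqslant2^{k-1}$.*

*Proof.* In each round of the decomposition, fix a base point in each current cell. For every judgment set, record the parity of the number of new walls separating it from its base point. Two rivals receive different bits in the first round that separates them. There are at most $1+\log_2m$ rounds, and hence at most $2m$ bit strings.

For the second claim, the judgment sets correspond to the $2^k$ truth assignments. Suppose $z\in[a,b]\setminus\{a,b\}$. Among the variables on which $a$ and $b$ differ, $z$ sides with $a$ on some $p_i$ and with $b$ on some $p_j$. Then $z$ disagrees with both $a$ and $b$ on the equivalence of $p_i$ and $p_j$, which is impossible. So all pairs are adjacent, $G(X)$ is complete, and $2^k\leqslant2m$. □

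## 5. Computational Complexity

We first use Theorem 6 to compute winners, and then determine the complexity of recognising tie-free agendas.

### 5.1 Winner Determination

A *section* is a nonempty set of the form $\{x\in X\mid\Delta\subseteq x\}$, where $\Delta\subseteq\Phi$. Sections are convex. The following condition will ensure that each of their walls is given by a formula of the agenda.

**Definition 5.** *An agenda is **parity-free** if, for every section $Z$ and every nonempty set $S$ of issues of $Z$, some two elements of $Z$ differ on an odd number of issues in $S$.*

**Proposition 11.** *An agenda is parity-free if (i) adjacent judgment sets always differ on a single issue of $X$, or (ii) $X$ is closed under coordinatewise minimum.*

*Proof.* (i) Choose an issue in $S$. It changes on some step of a geodesic in $Z$, and this step changes no other issue of $Z$.

(ii) The section $Z$ is closed under minimum too. Its least element rejects every formula of $\Phi^+$ that is not constant on $Z$. For $I\in S$, let $z_I$ be the least element of $Z$ accepting the formulas in $I$. Then $z\in Z$ accepts them exactly when $z\geqslant z_I$, so different issues have different $z_I$. A minimal one among the $z_I$ differs from the least element of $Z$ on exactly one issue in $S$. □

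Case (i) includes linear orders and budget constraints. Case (ii) is the Horn case, which includes equivalence relations and all agendas whose positive formulas are conjunctions of variables.

**Lemma 12.** *Let $\Phi$ be tie-free and parity-free. Let $Z$ be a section with $|Z|\geqslant2$, and let $B$ be the set of its issues of minimal level. Then rivals in $Z$ differ on at most one issue in $B$.*

*Proof.* Let $a,b\in Z$ be rivals. Let $D$ be the set of issues of $Z$ on which they differ, and let $S\subseteq D$ consist of those of minimal level, say $k$. For $x,y\in Z$, the integer $2^{-k}\langle b-a,x-y\rangle$ has the same parity as the number of issues in $S$ on which $x$ and $y$ differ. It is therefore odd for some $x,y$. By the divisibility in (3), the pair $a,b$ has level at most $k$. As $2^k$ divides $H(a,b)$, its level is exactly $k$.

Every issue of $Z$ changes on some adjacent pair, so $\ell(Z)$ is the level of the issues in $B$. In the proof of Theorem 6, an edge is thus coloured exactly when $D\cap B\neq\emptyset$. Its colour maps $(x,y)$ to the parity of the number of issues in $D\cap B$ on which $x$ and $y$ differ. By parity-freeness, the colour determines the set $D\cap B$.

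By Lemma 3(ii), different colours have disjoint such sets. So all issues in one set $D\cap B$ change along exactly the same edges of $G(Z)$. This graph is connected, so they are one and the same issue of $Z$. □

**Theorem 13.** *On agendas that are tie-free and parity-free, a winner for a profile of $n$ agents can be computed in time $(nm)^{O(\log m)}$, using an oracle that tests subsets of $\Phi$ for consistency.*

*Proof.* We describe a recursive procedure $\mathrm{Best}(Z)$ that returns a minimiser of $K_\pi$ on a section $Z$.

1. Compute the issues of $Z$ with $O(m^2)$ oracle calls. If there are none, return the only element of $Z$.
2. Let $B$ be the set of issues of minimal level. Use the oracle to decide all issues in $B$ consistently, and call $\mathrm{Best}$ on the resulting section. Let $y$ be the result.
3. For each $I\in B$, consider the elements of $Z$ that disagree with $y$ on $I$ and agree with it on the rest of $B$. If there are any, call $\mathrm{Best}$ on this section.
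4. If some result has a lower score than $y$, replace $y$ by it and return to Step 3. Otherwise return $y$.

We prove correctness by induction on $|Z|$. Suppose the returned $y$ is not optimal in $Z$. By Lemma 1(iii) and convexity, it has a rival $z\in Z$ with a lower score. By Lemma 12, $z$ differs from $y$ on at most one issue in $B$. So $z$ lies in the section on which $y$ is optimal, or in one examined in the last execution of Step 3. Both are impossible.

Scores are integers between 0 and $nm$, so each call directly makes at most $1+m(nm+1)$ recursive calls. Every issue of a section passed to a recursive call is a union of issues of $Z$ outside $B$. Its level is therefore higher than that of the issues in $B$. Hence the recursion has depth $O(\log m)$. Now call $\mathrm{Best}(X)$. □

For agendas of conjunctions of variables, consistency can be tested in polynomial time, so no oracle is needed. Tie-freeness cannot be dropped from the theorem unless NP has quasi-polynomial algorithms. Indeed, linear orders are parity-free and their consistency test is acyclicity, yet computing a Kemeny ranking is NP-hard (Bartholdi, Tovey, & Trick, 1989).

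### 5.2 Recognising Tie-Free Agendas

> **TieFree**
> **Instance:** Agenda $\Phi$.
> **Question:** Is $\Phi$ tie-free?

By Example 1, we cannot restrict attention to a fixed number of agents.

**Lemma 14.** TieFree *is in $\Pi_2^p$.*

*Proof.* By Lemma 4, a negative answer is certified by $a,b,x\in X$ such that $t_{ab}(x)$ is not 2-integral, together with a weighted profile $\pi$ whose winners are exactly $a,b$. The winners depend only on $s(\pi)\in\mathbb R^m$. By Carathéodory's theorem for cones, we may assume that $\pi$ has at most $m$ nonzero entries. Fix these positions and consider the system

$$\pi\geqslant0,\qquad K_\pi(a)=K_\pi(b),\qquad K_\pi(z)\geqslant K_\pi(a)+1\quad\text{for all }z\in X\setminus\{a,b\}.$$

It is feasible by scaling. It has at most $m$ variables and integer coefficients of absolute value at most $m$. A vertex of its feasible region thus has polynomial bit size.

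To verify the certificate, check that all listed judgment sets are consistent and that the conditions on $t_{ab}(x)$ and on the scores of $a,b$ hold. One further NP query establishes that no other judgment set has a score of at most $K_\pi(a)$. □

**Lemma 15.** TieFree *is $\Pi_2^p$-hard.*

*Proof.* We adapt a construction of Endriss et al. (2012, Lemma 22). Deciding the truth of $\forall x_1\cdots x_r\exists\boldsymbol y.\varphi$ is $\Pi_2^p$-hard (Stockmeyer, 1976). Take new variables $p,q,u$, put $\psi=(\varphi\vee p\vee q)\wedge u$, and let

$$\Phi^+=\{x_1,\dots,x_r,p,q,\psi\}.$$

If the quantified formula is true, then $X=\{0,1\}^{r+3}$, and the agenda is tie-free.

Otherwise, fix values for $x_1,\dots,x_r$ that make $\varphi$ unsatisfiable. Let three agents report these values, together with $(1,0,1)$, $(0,1,1)$ and $(0,0,0)$ on $(p,q,\psi)$. All three reports are consistent, but the majority outcome, which has $(0,0,1)$, is not. Each report overrules just one majority, of margin 1. So all three are winners. □

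**Theorem 16.** TieFree *is $\Pi_2^p$-complete.*

If $X$ is listed explicitly, the problem is in P: find all rivals by linear programming and apply Lemma 4.

## 6. Related Work: Medians, Ties and Tractability

The DBP has its roots in the work of Pigozzi (2006) and Miller and Osherson (2009). Nehring and Pivato (2022) study it axiomatically under the name *median rule*, also with weighted issues. The safety problem, its $\Pi_2^p$-completeness for the majority rule, and the use of syntactic copies as weights all appear in the paper by Endriss et al. (2012).

The closest earlier results concern shortest-path distances in unweighted graphs. There, unique medians for odd profiles are a classical feature of median graphs (Bandelt & Barthélemy, 1984). Theorem 7 is a counterpart for agendas whose steps have a common level but may have different lengths. The effect of several levels cannot arise when every edge has length 1. Bandelt and Chepoi (2002) and Bénéteau, Chalopin, Chepoi, and Vaxès (2022) relate the connectivity of median sets to local optimality. Lemma 1, and the comparison of a score with its linear interpolation in Lemma 2, follow their approach. The general-position argument in Lemma 3 is standard for polyhedral subdivisions.

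Edge rankings, including those of complete graphs, were studied by Bodlaender et al. (1998). The count of levels in Theorem 9 is known from that work, and adjacency on the polytope of linear orders was studied by Young (1978). Our contribution in that theorem is the equivalence with tie-freeness. It contrasts with the isolation lemma (Mulmuley, Vazirani, & Vazirani, 1987), by which small random weights are likely to give a unique optimum for any one instance. Here the same weights must serve all odd profiles.

De Haan (2018) obtains tractable cases of winner determination by restricting the language in which constraints are written. Theorem 13 instead derives a decomposition from a property of the outcomes, and it accesses the agenda only through consistency tests.

## 7. Conclusions and Future Work

We have characterised the agendas on which the distance-based procedure never ties for an odd number of agents. They decompose into layers of convex cuts indexed by powers of 2, and a single layer forces the median property. This structure can be exponentially expensive to create. Where it is present and the agenda is parity-free, winner determination reduces to consistency testing in quasi-polynomial time.

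Several questions remain open. Theorem 6 holds for all tie-free agendas, but we do not know whether Theorem 13 holds without parity-freeness, or whether its running time can be made polynomial. Example 1 shows that the first tie may require linearly many agents in the number of formulas, and we do not know whether polynomially many always suffice. Finally, our lower bounds in Section 4 do not cover extensions of an agenda by formulas in new variables.
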